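\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\tY}{\widetilde{\bm{Y}}}
\newcommand{\tZ}{\widetilde{\bm{Z}}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
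\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oV}{\overline{V}}
\newcommand{\ssum}{\sideset{}{^*}\sum}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Second-order asymptotics for sublinear-rank\\ symmetric matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bayes-optimal spiked Wigner model of size $N$ and rank $M$ whose signal has centered, bounded, i.i.d.\ entries. Barbier, Ko and Rahman showed, under two further hypotheses, that its free entropy converges to the rank-one replica formula when $M=\mathrm{o}(\sqrt{\ln N})$. We prove this convergence for all $M=\mathrm{o}(N)$ without those hypotheses and, away from phase transitions, we determine the next term in the same range of ranks. It is of order $M/N$. When $M\to\infty$, its coefficient is an elementary function of the signal-to-noise ratio and the rank-one overlap, with no other dependence on the prior. When $M$ is fixed, the expansion gives the unnormalized mutual information up to $\mathrm{o}(1)$, including a term that counts the relabelings of the factors. The proof localizes each row of the overlap matrix and then applies a cavity method that removes a single entry of the signal.
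\end{abstract}

\section{Introduction}\label{s1}

Estimating a structured matrix from noisy measurements of its entries is a basic task of high-dimensional statistics, with sparse principal component analysis and community detection as familiar instances. Its simplest probabilistic formulation is the \textit{spiked Wigner model}
\begin{equation}\label{model}
\bY=\sqrt{\frac{\lambda}{N}}\,\bX_0\bX_0^\T+\bZ .
\end{equation}
The signal $\bX_0\in\R^{N\times M}$ has i.i.d.\ entries of law $\pP_X$. The noise $\bZ$ is symmetric, with independent entries $\bZ_{ii}\sim\mathcal N(0,2)$ and $\bZ_{ij}\sim\mathcal N(0,1)$ for $i<j$, and $\lambda>0$ is the signal-to-noise ratio (SNR). All parameters are known to the statistician. The object of interest is the \textit{free entropy}
\begin{equation*}
F_{N,M}(\lambda):=\frac{1}{NM}\E\ln Z_{N,M},\qquad Z_{N,M}:=\int e^{H_N(\bX)}\,\de\pP_X^{\otimes NM}(\bX),
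\end{equation*}
whose \textit{Hamiltonian} is the log-likelihood ratio
\begin{equation*}
H_N(\bX):=\frac12\sqrt{\frac\lambda N}\Tr(\bY\bX\bX^\T)-\frac{\lambda}{4N}\lVert\bX^\T\bX\rVert_\F^2 .
\end{equation*}
It determines the mutual information $I(\bX_0;\bY)$ and the minimum mean-square error (MMSE).

At fixed rank, the limit of $F_{N,M}$ is given by the replica symmetric formula \cite{KXZ,BDMKLZ,LM}. For growing rank, Reeves \cite{Reeves} obtained a variational approximation over $M\times M$ matrices when $M=\mathrm O(N^a)$ with $a<1/20$, and rotationally invariant signals can be handled through spherical integrals \cite{HK}. Pourkamali, Barbier and Macris \cite{PBM} predicted from the replica method that the \emph{rank-one} formula holds for i.i.d.\ signals whenever $M=\mathrm o(N)$. The result we improve is the main theorem of Barbier, Ko and Rahman \cite[Thrm.~2.1]{BKR}, which confirms this for $M=\mathrm o(\sqrt{\ln N})$. It assumes that the fixed-rank formulae are analytic apart from one common phase transition, and that the scalar MMSE satisfies a monotonicity condition. The rank-one reduction has since been carried over to even-order tensors of fixed rank \cite{MR}. Different behavior is predicted when $M$ is proportional to $N$ \cite{BCKO}.

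Less is known beyond the leading order. For $M=1$, El Alaoui, Krzakala and Jordan \cite{EKJ} computed the correction of order $1/N$, leaving open the case of symmetric priors above the reconstruction threshold. For higher rank, the log-likelihood ratio has been analyzed in the weak detection regime \cite{JCL}, where the signal cannot be estimated. We are not aware of a rigorous second-order result above the threshold for any $M\ge2$. The goal of this paper is to prove one for all sublinear ranks at once:
\begin{equation*}
\E\ln Z_{N,M}=NM\phi+M(M-1)\kappa+M\kappa_1+\ln|G_M|+\mathrm o(M^2).
\end{equation*}
Here $\phi$ is the rank-one formula, $\kappa$ and $\kappa_1$ are explicit, and $G_M$ is a group of relabelings of the columns. The first term is the prediction of \cite{PBM}. The second measures the interaction between distinct columns, which the rank-one formula does not see.

Several of our tools are borrowed. As in \cite{EKJ}, we use Guerra's sum rule \cite{Guerra} to express the correction through the variance of the overlap, and a Talagrand-type cavity method \cite{Talagrand} to derive a linear system for that variance. We bound a Franz--Parisi potential as El Alaoui and Krzakala \cite{EK} do in rank one. We use a weak Gaussian side channel to control thermal fluctuations, following \cite{Barbier,BKR}. Fitting one column at a time also underlies the decimation scheme of Camilli and M\'ezard \cite{CM}.

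Three further steps make these tools effective for all $M=\mathrm o(N)$. First, the columns of a posterior sample interact only repulsively, which lets us localize each of them separately. Second, we compute exactly the information that the side channel supplies by breaking the relabeling symmetry. Third, our cavity is one entry rather than a row or a column, so that the cavity fields have size $\sqrt{M/N}$. The resulting equations contain a cubic term that is a priori as large as the main one, and we remove it by a positivity argument.

\section{Setting and main results}\label{s2}

\subsection{The replica symmetric formula and its correction}

We take $\pP_X$ to have unit variance. A prior of variance $\rho>0$ is reduced to this case by replacing $\bX_0$ with $\bX_0/\sqrt\rho$ and $\lambda$ with $\lambda\rho^2$. For $x_0\sim\pP_X$ and $z\sim\mathcal N(0,1)$, let
\begin{equation}\label{phi}
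\psi(s):=\E\ln\int e^{\sqrt s zx+sx_0x-sx^2/2}\,\de\pP_X(x),\qquad
\phi(\lambda):=\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\}.
\end{equation}
Let $\hat x_s$ and $v_s$ be the posterior mean and variance of $x_0$ given $\sqrt s x_0+z$, and let $\mmse(s):=\E v_s$. For bounded priors, $\psi$ is smooth on $[0,\infty)$, with \cite{GSV,GWSV}
\begin{equation*}
2\psi'(s)=\E\hat x_s^2=1-\mmse(s),\qquad 2\psi''(s)=\E v_s^2 .
\end{equation*}
For a centered prior, every maximizer $q$ in \eqref{phi} therefore satisfies $q=2\psi'(\lambda q)\in[0,1]$. Given such a $q$, evaluate $\hat x$ and $v$ at $s=\lambda q$ and set
\begin{equation*}
m:=1-q,\qquad \mu:=\E v^2,\qquad\beta:=\E[v\hat x^2],\qquad\nu:=\E\hat x^4-q^2 .
\end{equation*}
The coefficients of the expansion are
\begin{align}
\kappa&:=\frac14\left[\ln\frac{1-\lambda m^2}{(1-\lambda m)(1-\lambda m(m-q))}+\frac{\lambda(1-m^2)}{1-\lambda m^2}\right],\label{kappa}\\
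\kappa_1&:=\frac14\left[\ln\frac{1-\lambda\mu}{(1-\lambda(\mu-\beta))^2}+\frac{\lambda(\nu+4\beta)}{1-\lambda\mu}\right].\label{kappa1}
\end{align}
If $q=0$, let $G_M:=\{I_M\}$. If $q>0$, let $G_M$ be the group of $M\times M$ signed permutation matrices when $\pP_X$ is symmetric about zero, and the group of permutation matrices otherwise. Thus $|G_M|$ is $1$, $2^MM!$ or $M!$.

\begin{theorem}[Second-order replica formula]\label{main}
Assume the following hypotheses:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The rank satisfies $1\le M\le N$.
\item\label{H2} The law $\pP_X$ is centered, has unit variance, and is supported in $[-D,D]$.
\end{enumerate}
Then, for every $\lambda>0$, there is a constant $C=C(\lambda,\pP_X)$ such that
\begin{equation}\label{first}
0\le F_{N,M}(\lambda)-\phi(\lambda)\le C\Big(\frac MN\Big)^{2/5}.
\end{equation}
Assume in addition:
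\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*),start=3]
\item\label{H3} The function $\phi$ has a second-order Taylor expansion at $\lambda$, and $(\lambda,\phi(\lambda))\ne(1,0)$.
\end{enumerate}
Then the maximizer $q$ is unique, $\lambda m<1$, $\lambda\mu<1$, and
\begin{equation}\label{second}
\left|F_{N,M}(\lambda)-\phi(\lambda)-\frac1N\Big((M-1)\kappa+\kappa_1+\frac{\ln|G_M|}{M}\Big)\right|\le C\Big(\frac MN\Big)^{21/20}.
\end{equation}
\end{theorem}

The theorem translates to the mutual information through the exact identity
\begin{equation}\label{MI}
\frac{I(\bX_0;\bY)}{NM}=\frac{\lambda\,\E\lVert\bX_0^\T\bX_0\rVert_\F^2}{4N^2M}-F_{N,M}(\lambda)
=\frac\lambda4\Big(1+\frac{M-2+\E x_0^4}{N}\Big)-F_{N,M}(\lambda).
\end{equation}

\begin{corollary}\label{cor}
Assume \ref{H2}, and let $N\to\infty$ with $M=\mathrm o(N)$.
\begin{enumerate}
\item Wherever $\phi$ is differentiable, $\frac1{N^2M}\E\lVert\bX_0\bX_0^\T-\E[\bX_0\bX_0^\T\mid\bY]\rVert_\F^2\to1-q^2$.
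\item If \ref{H3} holds and $M\to\infty$, then $\frac NM\big(F_{N,M}(\lambda)-\phi(\lambda)\big)\to\kappa$, and $\kappa>0$.
\item If \ref{H3} holds and $M=\mathrm o(N^{1/41})$, in particular if $M$ is fixed, then
\[
\E\ln Z_{N,M}=NM\phi(\lambda)+M(M-1)\kappa+M\kappa_1+\ln|G_M|+\mathrm o(1).
\]
\end{enumerate}
\end{corollary}

Some comments on the hypotheses and the scope are in order.
\begin{enumerate}
\item Inequality \eqref{first} and the first part of the corollary contain \cite[Thrm.~2.1]{BKR}. They hold for any number of phase transitions and need no condition on $\mmse$.
\item Since $\phi$ is convex, \ref{H3} holds for almost every $\lambda$. It also holds wherever $\phi$ is analytic: if $\phi(1)=0$, then $\phi$ vanishes on $(0,1]$ and is positive beyond, so it is not analytic at $1$. Under the hypotheses of \cite{BKR}, the expansion \eqref{second} thus covers every SNR but the critical one. We make no second-order claim when \ref{H3} fails.
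\item The bounds are non-asymptotic. As $\kappa>0$, they also show that the rank-one formula fails when $M/N$ tends to a small positive constant.
\item The proof uses the fact that a bounded prior is not Gaussian. For a Gaussian prior and $\lambda>1$ one has $\lambda m=1$, and \eqref{kappa} diverges.
\item The constant $\kappa_1$ is that of \cite[Thrm.~2]{EKJ}, up to a term that arises there from discarding the diagonal of $\bY$. For $M=1$, our theorem settles the symmetric case left open there, in which $\ln2$ must be added. Where their theorem applies, its remainder is better than ours; we have not optimized the exponents.
\end{enumerate}

\paragraph{Conventions.} Constants $c,C>0$, and those implicit in $\mathrm O(\cdot)$, depend only on $\lambda$ and $\pP_X$. We write
\begin{equation*}
\alpha:=M/N,\qquad\gamma:=\alpha^{1/20},\qquad h_0:=\alpha/\gamma^3=\gamma^{17},\qquad L:=3D(\lambda+1).
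\end{equation*}
Since $NMF_{N,M}$ is a relative entropy and $I(\bX_0;\bY)\ge0$, we have $0\le F_{N,M}\le C$. The upper bounds in Theorem~\ref{main} are therefore trivial when $\alpha$ is bounded below, and \emph{we assume from now on that $\alpha$ is smaller than a suitable constant}.

A quantity is \emph{negligible} if it is $\mathrm O(e^{-N^c})$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. As $\alpha\ge1/N$, a negligible quantity times a power of $N$ is bounded by a multiple of any fixed power of $\alpha$. We often use that $M\alpha^{-a}\ge N^a$ for $0<a\le1$.

\subsection{Localization of the overlap matrix}

We embed \eqref{model} in the family of inference problems
\begin{equation*}
\bY=\sqrt{t/N}\,\bX_0\bX_0^\T+\bZ,\qquad\tY=\sqrt h\,\bX_0+\tZ,
\end{equation*}
where $\tZ$ has independent standard Gaussian entries. The Hamiltonian is $H_N$ at SNR $t$, plus $\sqrt h\Tr(\tY\bX^\T)-\frac h2\lVert\bX\rVert_\F^2$. We denote the free entropy by $F(t,h)$.

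Let $\bX_1,\bX_2,\dots$ be conditionally independent posterior samples, or \emph{replicas}. The symbol $\E$ includes the average over them. Given the data, $\bX_0,\bX_1,\dots$ are i.i.d.; this is the Nishimori identity. The \emph{overlap matrices} are $\bR_{ab}:=\bX_a^\T\bX_b/N$. Gaussian integration by parts gives the standard formulae
\begin{equation*}
\partial_tF=\frac1{4M}\E\lVert\bR_{10}\rVert_\F^2,\qquad\partial_hF=\frac1{2M}\E\Tr\bR_{10},\qquad F(0,h)=\psi(h).
\end{equation*}
Integrating them along a line yields, for every $p\ge0$ and all $M,N$, the sum rule
\begin{equation}\label{sumrule}
F(t,h)=\psi(tp+h)-\frac{tp^2}4+\frac1{4M}\int_0^t\E\lVert\bR_{10}-pI_M\rVert_\F^2\Big|_{(t',\,h+(t-t')p)}\de t'.
\end{equation}
Taking $(t,h)=(\lambda,0)$ and $p=q$ proves the lower bound in \eqref{first}. To evaluate the integral, we work in the strip
\begin{equation*}
\cS:=\{(t,h):0\le t\le\lambda,\ 0\le h-(\lambda-t)q\le h_0\}.
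\end{equation*}

\begin{theorem}[Localization of every row and column]\label{loc}
Assume \ref{H1}--\ref{H3}. There is a constant $C_0\ge1$ such that, with $\delta:=C_0\gamma^4$, the following hold w.o.p., uniformly in $(t,h)\in\cS$.
\begin{enumerate}[label=\upshape(\roman*)]
\item There is $\Pi_{10}\in G_M$ such that every row and every column of $\bR_{10}-q\Pi_{10}$ has Euclidean norm at most $\delta$.
\item If $h\ge h_0$, then $\Pi_{10}=I_M$.
\end{enumerate}
\end{theorem}

At $(t,h)=(\lambda,0)$ and for $q>0$, part (i) says that a posterior sample matches the $M$ planted columns one to one, each with the rank-one overlap. Part (ii) says that a side channel of strength $h_0$ selects one labeling. At the precision of \eqref{second}, the effect of that channel on the free entropy has to be computed.

\begin{proposition}[Effect of the side information]\label{cost}
Under \ref{H1}--\ref{H3},
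\begin{equation*}
F(\lambda,h_0)-F(\lambda,0)=\frac{qh_0}2-\frac{\ln|G_M|}{NM}+\mathrm O(\gamma\alpha).
\end{equation*}
\end{proposition}

Theorem~\ref{loc}(i) and the upper bound in \eqref{first} are proved in Section~\ref{s3}. Theorem~\ref{loc}(ii) and Proposition~\ref{cost} are proved in Section~\ref{s4}.

\subsection{The variance of the overlap matrix via a single-entry cavity method}

The last ingredient, proved in Section~\ref{s5}, identifies the integrand of \eqref{sumrule}. Define
\begin{align*}
\sigma(t)&:=\frac m{1-tm}+\frac{m(m-q)}{1-tm(m-q)}-\frac{m^2}{1-tm^2}+\frac{1-m^2}{(1-tm^2)^2},\\
\sigma_1(t)&:=\frac{2(\mu-\beta)}{1-t(\mu-\beta)}-\frac\mu{1-t\mu}+\frac{\nu+4\beta}{(1-t\mu)^2},
\end{align*}
so that $\kappa=\frac14\int_0^\lambda\sigma$ and $\kappa_1=\frac14\int_0^\lambda\sigma_1$.

\begin{theorem}[Overlap variance]\label{var}
Assume \ref{H1}--\ref{H3}. Uniformly in $t\in[0,\lambda]$, with $h=(\lambda-t)q+h_0$,
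\begin{equation*}
\frac1M\E\lVert\bR_{10}-qI_M\rVert_\F^2=\frac{(M-1)\sigma(t)+\sigma_1(t)}N+\mathrm O(\gamma\alpha).
\end{equation*}
\end{theorem}

Two elementary lemmas are used throughout and proved in Appendix~\ref{app}.

\begin{lemma}[Consequences of \ref{H3}]\label{reg}
Under \ref{H2} and \ref{H3}, the maximizer $q$ is unique, $\lambda m<1$, $\lambda\mu<1$, and
\begin{equation}\label{quad}
\psi(s)-\frac{s^2}{4\lambda}\le\phi(\lambda)-c(s-\lambda q)^2,\qquad0\le s\le L.
\end{equation}
\end{lemma}

\begin{lemma}[Regularity of the rows]\label{rows}
Under \ref{H2}, the signal $\bX=\bX_0$, and hence each replica, satisfies w.o.p.
\begin{equation*}
\Big\lVert\frac{\bX^\T\bX}N-I_M\Big\rVert_\op\le\gamma^4,\quad
\frac{|\bX^\T\one|}N\le\gamma^4,\quad
\sup_{|\bu|=1}\frac1N\sum_{i=1}^N(\bX\bu)_i^2\min\{1,\gamma^4|(\bX\bu)_i|\}\le C\gamma^4,
\end{equation*}
where $\one\in\R^N$ is the all-ones vector.
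\end{lemma}

\section{Reducing the rank-\texorpdfstring{$M$}{M} model to a single column}\label{s3}

Let $\bx^1,\dots,\bx^M$ be the columns of $\bX$, and let $\widetilde{\bm y}^k$ and $\widetilde{\bm z}^k$ be those of $\tY$ and $\tZ$. The Hamiltonian at $(t,h)$ equals
\begin{equation}\label{split}
\sum_{k}H^k(\bx^k)-\frac t{2N}\sum_{k<l}(\bx^k\cdot\bx^l)^2,
\end{equation}
where
\begin{equation*}
H^k(\bx):=\frac12\sqrt{\frac tN}\,\bx^\T\bY\bx-\frac{t|\bx|^4}{4N}+\sqrt h\,\widetilde{\bm y}^k\cdot\bx-\frac h2|\bx|^2 .
\end{equation*}
The interaction in \eqref{split} is non-positive. This leads us to study the measure
\[
\Omega_k(B):=\int_Be^{H^k(\bx)}\,\de\pP_X^{\otimes N}(\bx),
\]
which describes one column fitted to data of rank $M$. We first show that such a column gains nothing from correlating with a mixture of planted columns.

\subsection{An information-theoretic inequality on mixtures of coordinates}

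For $s\ge0$ and $\bb\in\R^M$, and with $\bx_0\sim\pP_X^{\otimes M}$, let
\begin{equation*}
\bar\psi(s,\bb):=\E\ln\int e^{\sqrt szx+(\bb\cdot\bx_0)x-sx^2/2}\,\de\pP_X(x).
\end{equation*}
This function is convex in $\bb$, with Hessian at most $D^2I_M$, and $|\partial_s\bar\psi|\le D^2/2$. Let $\cE$ be the set of basis vectors $\be_1,\dots,\be_M$, together with their negatives if $\pP_X$ is symmetric.

\begin{lemma}[Mixing is penalized]\label{mix}
For $s\ge0$ and every unit vector $\bo\in\R^M$, we have $\bar\psi(s,s\bo)\le\psi(s)$. For $s$ in a fixed compact subset of $(0,\infty)$, there is $c>0$, independent of $M$, such that
\begin{equation*}
\bar\psi(s,s\bo)\le\psi(s)-c\dist(\bo,\cE)^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_M$ be independent copies of $y=\sqrt sx_0+z$, and let $y_{\bo}:=\sum_l\omega_ly_l$. Let $f$ be the logarithm of the density of $y$ with respect to the standard Gaussian law. Then $\psi(s)=\E f(y)$ and $\bar\psi(s,s\bo)=\E f(y_{\bo})$. As $y$ and $y_{\bo}$ have the same second moment,
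\begin{equation}\label{EPI}
\psi(s)-\bar\psi(s,s\bo)=H(y_{\bo})-H(y)+D_{\rm KL}(y_{\bo}\Vert y)\ge D_{\rm KL}(y_{\bo}\Vert y).
\end{equation}
Here $H$ is differential entropy, and we used the entropy power inequality $e^{2H(y_{\bo})}\ge\sum_l\omega_l^2e^{2H(y)}$ \cite{CT}. This proves the first claim.

Suppose that $\bo$ makes a small angle $\theta$ with an element of $\cE$, which by symmetry we take to be $\be_1$. Then $y_{\bo}=y_1\cos\theta+w\sin\theta$, where $w$ is independent of $y_1$, centered, of variance $1+s$, and sub-Gaussian uniformly in $M$. We have $f'=\sqrt s\hat x_s$ and $f''=sv_s$, and $f'''$ is bounded. Integration by parts gives $\E[yf'(y)]=s$. By Taylor's formula,
\begin{equation*}
\E f(y_{\bo})=\psi(s)-\frac{s\theta^2}2\big(1-(1+s)\mmse(s)\big)+\mathrm O(\theta^3).
\end{equation*}
The best linear estimator of $x_0$ has error $1/(1+s)$. It is unbounded, so it differs from $\hat x_s$, and therefore
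\begin{equation}\label{strict}
(1+s)\mmse(s)<1,\qquad s>0.
\end{equation}
This proves the second claim when $\dist(\bo,\cE)\le\theta_0$, for a small constant $\theta_0$.

Now let $\dist(\bo,\cE)>\theta_0$. A bounded law is determined by its cumulants. Hence $\pP_X$ has a non-zero cumulant $c_j$ of some order $j\ge3$, which can be chosen odd if $\pP_X$ is not symmetric. The $j$th cumulants of $y$ and $y_{\bo}$ differ by $s^{j/2}c_j(1-\sum_l\omega_l^j)$, and
\[
\sum_l\omega_l^j\le\max\Big\{0,\max_{\be\in\cE}\be\cdot\bo\Big\}\le1-\theta_0^2/2 .
\]
The moments of $y$ and $y_{\bo}$ up to order $2j$ are uniformly bounded. It follows that some moment of order at most $j$ differs by at least a constant. By the Cauchy--Schwarz inequality, the total variation distance between the two laws is then bounded below. Pinsker's inequality and \eqref{EPI} finish the proof.
\end{proof}

\subsection{The Franz--Parisi potential of one column}

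Let $\br(\bx):=\bX_0^\T\bx/N$. By Lemma~\ref{rows}, w.o.p.\ $\br(\bx)$ lies in $\mathcal B:=\{\ba\in\R^M:|\ba|\le2D\}$ for all $\bx\in[-D,D]^N$. For $\ba\in\mathcal B$, define
\begin{equation}\label{Psi}
\Psi(\ba):=\min_{0\le p\le L,\ |\bb|\le L}\Big\{\bar\psi(tp+h,\bb)+\frac{tp^2}4+\frac t2|\ba|^2+ha_k-\bb\cdot\ba\Big\}.
\end{equation}
We use two concentration inequalities \cite{BLM}. A $K$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2/K^2}$. The same holds for a convex $K$-Lipschitz function of independent variables in $[-D,D]$.

\begin{lemma}[Franz--Parisi bound]\label{FP}
Let $0\le t\le\lambda$ and $0\le h\le\lambda+1$, and let $A\subseteq\mathcal B$ be a deterministic Borel set. Then, w.o.p.,
\begin{equation*}
\frac1N\ln\Omega_k(\{\br(\bx)\in A\})\le\sup_{\ba\in A}\Psi(\ba)+C\gamma^8 .
\end{equation*}
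\end{lemma}

\begin{proof}
We have $H^k(\bx)=H^\circ(\bx)+N(\frac t2|\br(\bx)|^2+hr_k(\bx))$, where $H^\circ$ is $H^k$ with $(\bY,\widetilde{\bm y}^k)$ replaced by $(\bZ,\widetilde{\bm z}^k)$. Choose an $\alpha$-net in $A$ with at most $(C/\alpha)^M$ points. Fix a point $\ba$ of the net and a minimizer $(p,\bb)$ in \eqref{Psi}. Then
\begin{equation*}
\Omega_k(\{|\br(\bx)-\ba|\le\alpha\})\le e^{N(\frac t2|\ba|^2+ha_k-\bb\cdot\ba+C\alpha)}\,\Xi,\qquad
\Xi:=\int e^{H^\circ(\bx)+\bx\cdot\bX_0\bb}\,\de\pP_X^{\otimes N}(\bx).
\end{equation*}

The terms of $H^\circ$ that involve $t$ form a Gaussian process of covariance $\frac t{2N}(\bx\cdot\bx')^2$, minus half its variance. Interpolate this covariance linearly, starting from $tp\,\bx\cdot\bx'$, and subtract half the variance throughout. Let $\varrho=\bx\cdot\bx'/N$ be the overlap of two samples from the interpolating Gibbs measure. By Gaussian integration by parts, the derivative of the expected logarithm of the integral is $-\frac{tN}4\E[\varrho^2-2p\varrho]\le\frac{tN}4p^2$. At the starting point the integral factorizes, so
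\[
\E\ln\Xi\le N\bar\psi(tp+h,\bb)+Ntp^2/4 .
\]

The function $\ln\Xi$ is $C\sqrt N$-Lipschitz in the Gaussian variables. Its Gaussian average is convex and $C\sqrt N$-Lipschitz in $\bX_0$. So $\ln\Xi$ exceeds its mean by $N\gamma^8$ with probability at most $C\exp(-cN\gamma^{16})=C\exp(-cM\alpha^{-1/5})$. This remains negligible after a union bound over the net. Summing over the net adds $\alpha\ln(C/\alpha)\le C\gamma^8$ to the bound.
\end{proof}

Set $\phi_t:=\psi(\lambda q)-tq^2/4=\phi(\lambda)+(\lambda-t)q^2/4$.

\begin{lemma}[Maximizers of $\Psi$]\label{pot}
At $(t,h)=(\lambda,0)$, we have $\Psi\le\phi(\lambda)$ on $\mathcal B$. Under \ref{H3}, for $(t,h)\in\cS$ and $\ba\in\mathcal B$,
\begin{equation*}
\Psi(\ba)\le\phi_t-c\dist(\ba,q\cE)^2+Ch_0 .
\end{equation*}
\end{lemma}

\begin{proof}
For the first claim, take $p=|\ba|$ and $\bb=\lambda\ba$. Lemma~\ref{mix} gives $\Psi(\ba)\le\psi(\lambda|\ba|)-\lambda|\ba|^2/4\le\phi(\lambda)$.

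For the second, $\Psi$ is Lipschitz in $h$, so we may assume $h=(\lambda-t)q$. Let $t_0:=1/(2D^2)$.

\textit{The case $t\le t_0$.} Put $\bd:=\ba-q\be_k$, and take $p=q$ and $\bb=\lambda q\be_k+\bd/D^2$. The gradient of $\bar\psi(\lambda q,\cdot)$ at $\lambda q\be_k$ is $q\be_k$. The Hessian bound then gives
\[
\bar\psi(\lambda q,\bb)\le\psi(\lambda q)+\frac{qd_k}{D^2}+\frac{|\bd|^2}{2D^2}.
\]
Substituting in \eqref{Psi} yields $\Psi(\ba)\le\phi_t-\frac12(D^{-2}-t)|\bd|^2$, which suffices.

\textit{The case $t>t_0$.} By convexity, $(tp+h)^2/\lambda\le tp^2+(\lambda-t)q^2$. Since $tp+h-\lambda q=t(p-q)$, inequality \eqref{quad} gives
\begin{equation}\label{radial}
\psi(tp+h)-tp^2/4\le\phi_t-c(p-q)^2\qquad\text{for }p\ge0,\ tp+h\le L .
\end{equation}
Take $\bb=t\ba+h\be_k$, and write $\bb=s\bo$ with $s\ge0$ and $|\bo|=1$. The last three terms in \eqref{Psi} add up to $-t|\ba|^2/2$. As $\dist(\ba,q\cE)$ is bounded, it is enough whenever we find $\Psi(\ba)\le\phi_t-c$.

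If $s<h$, then $q>0$, and we take $p=0$. Convexity of $\bar\psi(h,\cdot)$, Lemma~\ref{mix} and \eqref{radial} give $\Psi(\ba)\le\psi(h)\le\phi_t-cq^2$.

If $s\ge h$, take $p=(s-h)/t\le|\ba|$. Then $t^2(|\ba|^2-p^2)=hs|\bo-\be_k|^2$, so
\begin{equation}\label{three}
\Psi(\ba)\le\phi_t-c(p-q)^2-\big[\psi(s)-\bar\psi(s,s\bo)\big]-\frac{hs}{2t}|\bo-\be_k|^2 .
\end{equation}
The bracket is non-negative. If $q=0$, then $p=|\ba|$ and we are done. If $q>0$ and $s<\lambda q/2$, then $|p-q|\ge q/2$ and we are done. Otherwise the bracket is at least $c\dist(\bo,\cE)^2$. The identity $\ba=p\bo+\frac ht(\bo-\be_k)$ shows that
\[
\dist(\ba,q\cE)\le|p-q|+\dist(\bo,\cE)+\frac ht|\bo-\be_k| .
\]
Since $h^2\le hs$, the square of each term on the right is controlled by \eqref{three}.
\end{proof}

\subsection{The leading order and localization up to relabeling}

\begin{proof}[\textbf{Proof of the upper bound in \eqref{first}}]
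By \eqref{split}, $Z_{N,M}\le\prod_k\Omega_k(\R^N)$. Hence $F_{N,M}\le\frac1N\E\ln\Omega_1(\R^N)$. By Lemmas~\ref{FP} and~\ref{pot}, $\frac1N\ln\Omega_1(\R^N)\le\phi(\lambda)+C\gamma^8$ w.o.p. The second moment of this variable is at most a power of $N$, so the exceptional event contributes negligibly. Finally, $\gamma^8=\alpha^{2/5}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{loc}(i)}]
Fix $k$, and let $B:=\{\bx:\dist(\br(\bx),q\cE)>\delta\}$. If $C_0$ is large enough, Lemmas~\ref{FP} and~\ref{pot} give $\Omega_k(B)\le e^{N(\phi_t-2\gamma^8)}$ w.o.p.

Condition on the data, on $\bX_0$, and on the columns $\bx_1^l$ of $\bX_1$ with $l\ne k$. By \eqref{split}, the law of $\bx_1^k$ is then
\begin{equation*}
\frac1{Z^k}\exp\Big(H^k(\bx)-\frac t{2N}\sum_{l\ne k}(\bx\cdot\bx_1^l)^2\Big)\de\pP_X^{\otimes N}(\bx),
\end{equation*}
which gives mass at most $\Omega_k(B)/Z^k$ to $B$. The normalization $Z^k$ is the rank-one partition function evaluated at the data
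\[
\Big(\bY-\sqrt{t/N}\sum_{l\ne k}\bx_1^l(\bx_1^l)^\T,\ \widetilde{\bm y}^k\Big).
\]
By the Nishimori identity, these data are distributed exactly as in the rank-one model at $(t,h)$. The sum rule \eqref{sumrule} with $M=1$ and $p=q$ gives $\E\ln Z^k\ge N\phi_t$, because $tq+h\ge\lambda q$. The rank-one log partition function is $C\sqrt N$-Lipschitz in the noise, and convex and $C\sqrt N$-Lipschitz in the signal. Therefore $Z^k\ge e^{N(\phi_t-\gamma^8)}$ w.o.p., and $\pP(\bx_1^k\in B)$ is negligible.

The vector $\br(\bx_1^k)$ is the $k$th row of $\bR_{10}$. A union bound over $k$ and the exchange of $\bX_0$ with $\bX_1$ show that, w.o.p., all rows and columns of $\bR_{10}$ are within $\delta$ of $q\cE$. For $q=0$ this is the claim. For $q>0$ we have $\delta<q/2$, so each row and each column has exactly one entry of modulus above $q/2$. The positions and signs of these entries define $\Pi_{10}$.
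\end{proof}

\section{Side information and the relabeling symmetry}\label{s4}

For $a\ne b$, let $\Pi_{ab}$ be the element of $G_M$ associated with $\bR_{ab}$ by Theorem~\ref{loc}(i). It is unique when it exists. Set $\Pi_{ab}:=I_M$ when it does not exist, and $\Pi_{aa}:=I_M$. Note that $\Pi_{ba}=\Pi_{ab}^\T$. Hypotheses \ref{H1}--\ref{H3} are in force in this section and the next.

\subsection{Consistency of the labels}

\begin{lemma}\label{cocycle}
For $(t,h)\in\cS$, we have $\Pi_{12}\Pi_{23}=\Pi_{13}$ w.o.p.
\end{lemma}

\begin{proof}
We may assume $q>0$. Suppose that the three pairs are localized and the identity fails. Then there are signed columns $\bu_a$ of $\bX_a/\sqrt N$, for $a=1,2,3$, such that
\begin{equation}\label{triangle}
\bu_1\cdot\bu_2\ge q-\delta,\qquad\bu_2\cdot\bu_3\ge q-\delta,\qquad\bu_1\cdot\bu_3\le\delta .
\end{equation}
Fix one of the $(2M)^3$ choices of indices and signs, and let $\pi$ be the probability of \eqref{triangle}. It is enough to show that $\pi$ is negligible.

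Take three disjoint groups of $n$ replicas. Apply Jensen's inequality once for each group, conditionally on the data, and once more for the data. This shows that, with probability at least $\pi^{n^3}$, all $n^3$ triples with one replica from each group satisfy \eqref{triangle}. On this event, the group averages $\bar\bu_1,\bar\bu_2,\bar\bu_3$ satisfy \eqref{triangle} as well.

If all pairs of replicas are also localized, then $|\bar\bu_a|^2\le q+\delta+D^2/n$. Hence $|\bar\bu_1-\bar\bu_2|^2\le4\delta+2D^2/n$, and
\[
q-2\delta\le(\bar\bu_2-\bar\bu_1)\cdot\bar\bu_3\le D\sqrt{4\delta+2D^2/n}.
\]
This is false when $n$ is a large constant and $\alpha$ is small. So $\pi^{n^3}$ is negligible, and so is $\pi$.
\end{proof}

\subsection{Thermal fluctuations and selection of one labeling}

Let $\lVert\cdot\rVert_*$ denote the nuclear norm.

\begin{lemma}[Thermal fluctuations]\label{thermal}
Let $h\ge h_0$, and let $\bA=\bA(\bX_0,\bX_1)$ be an $M\times M$ matrix with entries bounded by a fixed power of $N$. Up to a negligible additive term,
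\begin{equation*}
\big|\E\Tr\bA^\T(\bR_{10}-\bR_{12})\big|\le\gamma\,\E\lVert\bA\rVert_* .
\end{equation*}
The same holds with $\bR_{20}$ in place of $\bR_{12}$.
\end{lemma}

\begin{proof}
Let
\[
\bW:=\frac{\bX_1^\T(\tY-\sqrt h\bX_1)}{N\sqrt h}=\bR_{10}-\bR_{11}+\frac{\bX_1^\T\tZ}{N\sqrt h}.
\]
When tested against $\bA$, integration by parts in $\tZ$ turns the last term into $\bR_{11}-\bR_{12}$. Thus
\[
\E\Tr\bA^\T\bW=\E\Tr\bA^\T(\bR_{10}-\bR_{12}).
\]
By the Nishimori identity, $\bW$ has the law of $\bX_0^\T\tZ/(N\sqrt h)$. Moreover $\bX_0^\T\tZ$ has the law of $(\bX_0^\T\bX_0)^{1/2}$ times an independent $M\times M$ standard Gaussian matrix. The norm of that Gaussian matrix exceeds $\frac12\sqrt{M/\gamma}$ with probability at most $e^{-cM/\gamma}$, which is negligible. Together with $\lVert\bX_0\rVert_\op\le2\sqrt N$, this gives $\lVert\bW\rVert_\op\le\sqrt{\alpha/(\gamma h_0)}=\gamma$ w.o.p. The first claim follows. For the second, exchange $\bX_0$ with $\bX_1$ and transpose.
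\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{loc}(ii)}]
Assume $q>0$. Fix indices $k,l$ and a sign $\epsilon$ with $(l,\epsilon)\ne(k,1)$, and let $B:=\{(\Pi_{10})_{kl}=\epsilon\}$. Lemma~\ref{thermal} with $\bA=\epsilon\one_B\be_k\be_l^\T$ gives, up to a negligible term,
\begin{equation*}
\E\big[\one_B\,\epsilon\,(2\bR_{10}-\bR_{12}-\bR_{20})_{kl}\big]\le2\gamma\,\pP(B).
\end{equation*}
W.o.p., $\Pi_{10}=\Pi_{12}\Pi_{20}$. If $B$ holds and $(\Pi_{12})_{kl}=\epsilon$, this identity forces $(\Pi_{20})_{ll}=1$, and hence $(\Pi_{20})_{kl}\ne\epsilon$. So on $B$, at most one of $(\Pi_{12})_{kl}$ and $(\Pi_{20})_{kl}$ equals $\epsilon$. The left-hand side above is therefore at least $(q-4\delta)\pP(B)$, up to a negligible term. As $q-4\delta-2\gamma\ge q/2$, the probability $\pP(B)$ is negligible. A union bound over $k,l,\epsilon$ concludes the proof.
\end{proof}

\subsection{The information carried by the side channel}

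\begin{proof}[\textbf{Proof of Proposition~\ref{cost}}]
Note that $h_0\delta=C_0\gamma\alpha$. If $q=0$, Theorem~\ref{loc} gives $\partial_hF(\lambda,h)=\mathrm O(\delta)$ on $[0,h_0]$, which suffices.

Let $q>0$. Write $h=h_0$ and $\mathcal D:=NM(F(\lambda,h)-F(\lambda,0))$. This is the expected relative entropy of the law of $\tY$ given $\bY$ with respect to the standard Gaussian law. Consequently
\begin{equation}\label{DI}
\mathcal D=NMh/2-I(\bX_0;\tY\mid\bY).
\end{equation}
In this proof, the replicas $\bX_1,\dots,\bX_N$ are drawn from the posterior given $\bY$ \emph{alone}, so that $\tZ$ is independent of $(\bY,\bX_0,\dots,\bX_N)$. Let $\Pi:=\Pi_{10}$.

\textit{Lower bound.} Set $\bU:=\frac1N\sum_{a=1}^N\bX_a\Pi_{a1}$. Theorem~\ref{loc}(i) and Lemma~\ref{cocycle}, applied at $(\lambda,0)$, show that w.o.p.\ and entrywise
\[
\bU^\T\bX_0/N=q\Pi+\mathrm O(\delta),\qquad\bU^\T\bU/N=qI_M+\mathrm O(\delta).
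\]
Given $\bY$, the matrix $\bU$ is independent of $\tY$. The function
\[
Q(\tY):=\frac1{|G_M|}\sum_{\Pi'\in G_M}\exp\Big(\sqrt h\Tr\tY^\T\bU\Pi'-\frac h2\lVert\bU\rVert_\F^2\Big)
\]
is a probability density with respect to the standard Gaussian law. Non-negativity of relative entropy thus gives $\mathcal D\ge\E\ln Q(\tY)$. Keeping only the term $\Pi'=\Pi$, we obtain
\begin{equation*}
\mathcal D\ge-\ln|G_M|+h\,\E\Big[\Tr\bX_0^\T\bU\Pi-\frac12\lVert\bU\rVert_\F^2\Big]=-\ln|G_M|+\frac{NMh}2\big(q+\mathrm O(\delta)\big).
\end{equation*}

\textit{Upper bound.} Given $\bY$, the replica $\bX_1$ is independent of $(\bX_0,\tY)$. Since $\Pi$ is a function of $(\bX_0,\bX_1)$, the chain rule gives
\begin{equation}\label{chain}
I(\bX_0;\tY\mid\bY)=I(\Pi;\tY\mid\bY,\bX_1)+I(\bX_0;\tY\mid\bY,\bX_1,\Pi).
\end{equation}
The entries of $\bX_1^\T\tY/(N\sqrt h)-\bR_{10}$ are conditionally centered Gaussians of variance at most $D^2/(Nh)\le D^2N^{-3/20}$. Hence $\Pi$ can be recovered from $(\bX_1,\tY)$ with negligible probability of error. By Fano's inequality, the Shannon entropy $H(\Pi\mid\bY,\bX_1,\tY)$ is negligible.

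For $\Pi'\in G_M$, the map $\bX_0\mapsto\bX_0\Pi'$ preserves the law of $\bX_0$ given $(\bY,\bX_1)$. It also preserves the event that $\bR_{10}$ is localized, and on that event it sends $\Pi$ to $\Pi\Pi'$. So $\Pi$ is conditionally uniform on that event. The first term of \eqref{chain} is therefore $\ln|G_M|$ up to a negligible error.

By the I-MMSE relation \cite{GSV} and the monotonicity of the MMSE in the SNR, the second term of \eqref{chain} is at least
\[
\frac h2\,\E\big\lVert\bX_0-\E[\bX_0\mid\bY,\tY,\bX_1,\Pi]\big\rVert_\F^2 .
\]
Replacing $\Pi$ by its recovered value in this bounded estimator changes the error negligibly. The new estimator uses only $(\bY,\tY,\bX_1)$, so its error is at least that of $\E[\bX_0\mid\bY,\tY]$. The latter error equals $NM(1-2\partial_hF(\lambda,h_0))$, which is at least $NM(1-q-C\delta)$ by Theorem~\ref{loc}. Inserting both bounds in \eqref{DI} gives $\mathcal D\le-\ln|G_M|+\frac{NMh}2(q+C\delta)$.
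\end{proof}

\section{Fluctuations at growing rank: The single-entry cavity method}\label{s5}

Fix $t\in[0,\lambda]$ and $h=(\lambda-t)q+h_0$. At most eight replicas, labeled $1,\dots,8$, appear at once below. Put
\begin{gather*}
q_{ab}:=q+m\one_{a=b},\qquad\bD_{ab}:=\bR_{ab}-q_{ab}I_M,\qquad\tau(\bA):=\frac1M\E\Tr\bA,\\
V:=\tau(\bD_{12}\bD_{12}^\T),\qquad\oV:=V+\alpha .
\end{gather*}
Our task is to compute $V$. By Theorem~\ref{loc} and Lemma~\ref{rows}, w.o.p.\ all eight replicas satisfy the bounds of that lemma, and
\begin{equation}\label{good}
\text{all rows and columns of }\bD_{ab}\text{ have norm}\le\delta,\quad\lVert\bD_{aa}\rVert_\op\le\delta,\quad\lVert\bD_{ab}\rVert_\op\le3 .
\end{equation}
In particular, $\oV\le C\delta^2$. The functions of the replicas used below are bounded by powers of $N$. Under $\E$ we may therefore assume these properties at a negligible cost, which is absorbed in our error terms because $\oV\ge1/N$.

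The law of the replicas is invariant under simultaneous permutations of their rows, and of their columns. We call these \emph{row symmetry} and \emph{column symmetry}.

\subsection{Decoupling one entry}

Fix a position $(i,k)$. Let $\eps_a$ be the $(i,k)$ entry of $\bX_a$, and let $\bX_a^\theta$ be $\bX_a$ with that entry multiplied by $\theta\in[0,1]$. A superscript ``$-$'' marks quantities computed with that entry set to zero in every replica. Let $\bxi_a\in\R^M$ be the $i$th row of $\bX_a^-$, so that $\bxi_a\cdot\be_k=0$. Then
\begin{equation}\label{diff}
\bD_{ab}-\bD_{ab}^-=\frac1N\big(\eps_a\be_k\bxi_b^\T+\eps_b\bxi_a\be_k^\T+\eps_a\eps_b\be_k\be_k^\T\big),
\end{equation}
a matrix of operator norm $\mathrm O(\sqrt M/N)$. Write $\bB:=\bD_{12}\bD_{21}\bD_{12}$. The \emph{cavity variables} are
\begin{equation*}
\zeta_{ab}:=\be_k^\T\bD_{ab}^-\be_k,\qquad\eta_{ab}^c:=\be_k^\T\bD_{ab}^-\bxi_c,\qquad\be_k^\T\bB^-\bxi_c\qquad(a,b,c\le8,\ a\ne b).
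\end{equation*}
None of them involves $\eps_1,\dots,\eps_8$. Let $\Theta$ be the largest of their moduli.

Let $\E_\theta$ be the expectation over the replicas of the inference problem with observations
\begin{equation*}
\sqrt{t/N}\,\bX_0^\theta(\bX_0^\theta)^\T+\bZ,\qquad\sqrt h\,\bX_0^\theta+\tZ,\qquad\sqrt{(1-\theta^2)\lambda q}\;\eps_0+z .
\end{equation*}
Then $\E_1=\E$. Under $\E_0$, the $\eps_a$ are replicas of the scalar channel at SNR $\lambda q$, independent of the $\bX_a^-$. In particular, $\E_0\eps_a=0$ and $\E_0\eps_a\eps_b=q_{ab}$.

After rescaling the diagonal, the observations form a vector $S_\theta(\bX_0)$ plus standard Gaussian noise. For $a\ne b$, let
\[
K_{ab}:=S_\theta(\bX_a)\cdot S_\theta(\bX_b)=\frac t{2N}\lVert(\bX_a^\theta)^\T\bX_b^\theta\rVert_\F^2+h\Tr(\bX_a^\theta)^\T\bX_b^\theta+(1-\theta^2)\lambda q\,\eps_a\eps_b .
\]
Expanding as in \eqref{diff}, and using $tq+h-\lambda q=h_0\ge\alpha$, gives the deterministic estimate
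\begin{equation}\label{Kprime}
\partial_\theta K_{ab}=t\big(\eps_a\eta_{ab}^b+\eps_b\eta_{ba}^a+2\theta\eps_a\eps_b\zeta_{ab}\big)+\mathrm O(h_0).
\end{equation}

We need one more piece of notation. Let $J(e,f)$ be a function of two distinct labels that is invariant under permutations of the labels larger than $n$. For $\ell\ge n$, the sum of $J(e,f)$ over distinct $e,f\le\ell$ is a polynomial in $\ell$. We denote its value at $\ell=1$ by
\begin{equation*}
\ssum_{e\ne f}J(e,f):=\sum_{\substack{e,f\le n\\e\ne f}}J(e,f)-(n-1)\sum_{e\le n}\big[J(e,n+1)+J(n+1,e)\big]+n(n-1)J(n+1,n+2).
\end{equation*}

\begin{lemma}[Interpolation]\label{interp}
Let $g$ be a bounded function of the replicas $\bX_1,\dots,\bX_n$, and let $p>1$. Then
\begin{equation*}
\frac{\de}{\de\theta}\E_\theta g=\frac12\ssum_{e\ne f}\E_\theta[g\,\partial_\theta K_{ef}],\qquad\E_\theta|g|\le C_{n,p}\big(\E|g|^p\big)^{1/p}.
\end{equation*}
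\end{lemma}

\begin{proof}
Let $y$ be a standard Gaussian vector. Put $H(\bX):=y\cdot S_\theta(\bX)-\frac12|S_\theta(\bX)|^2$ and $Z:=\int e^{H}\de\pP_X^{\otimes NM}$. The data have density $Z$ with respect to the law of $y$, so
\[
\E_\theta g=\E_y\Big[Z^{1-n}\int g\prod_{a\le n}e^{H(\bX_a)}\,\de\pP_X^{\otimes NM}(\bX_a)\Big].
\]
Differentiate and integrate by parts in $y$. The terms pairing a replica with itself cancel against the derivative of $-\frac12|S_\theta|^2$. The factor $Z^{1-n}$ produces the coefficients $1-n$ and $n(n-1)$. This gives the first formula.

Let $\Lambda(\bX,y)$ be the density of the joint law of signal and data at $\theta$, with respect to that at $\theta=1$. Since $|S_\theta(\bX)-S_1(\bX)|\le C$, every positive and negative moment of $\Lambda$ is bounded. By Jensen's inequality, the same holds for its posterior average $\langle\Lambda\rangle$. The density of the joint law of the data and $n$ replicas is $\langle\Lambda\rangle^{1-n}\prod_{a\le n}\Lambda(\bX_a,y)$. H\"older's inequality gives the second claim.
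\end{proof}

Let $\bm P:=I_M-\be_k\be_k^\T$, and let $\varrho:=\max_{a\ne b}|\be_k^\T\bD_{ab}|$. By \eqref{good} and column symmetry, $\varrho\le\delta$ and $\E\varrho^2\le CV$. Write $\bX_{c,i}\in\R^M$ for the $i$th row of $\bX_c$. For $\bA$ equal to $\bD_{ab}$ or $\bB$, equation \eqref{diff} and the bound $|\bxi_c|\le D\sqrt M$ give
\begin{equation}\label{restore}
\zeta_{ab}=(\bD_{ab})_{kk}+\mathrm O(\alpha),\qquad\be_k^\T\bA^-\bxi_c=\be_k^\T\bA\bm P\bX_{c,i}+\mathrm O(\alpha),\qquad|\be_k^\T\bA|\le C\varrho .
\end{equation}
The vector $\be_k^\T\bA\bm P$ does not depend on $i$. By row symmetry we may average over $i$, and Lemma~\ref{rows} then yields
\begin{equation}\label{size}
\E\Theta^2\le C\oV,\qquad\E\min\{\Theta^2,\Theta^3\}\le C\delta\oV .
\end{equation}

We transfer these bounds to $\E_\theta$ by Lemma~\ref{interp}, with $p=2$ and $p=12/11$. Note that $\min\{\Theta,\Theta^3\}^{12/11}\le\min\{\Theta^2,\Theta^3\}$ and $\delta\oV\ge\gamma^{24}$. Uniformly in $\theta$, we get
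\begin{equation}\label{sizetheta}
\E_\theta\Theta\le C\oV^{1/2},\qquad
\E_\theta\big[\min\{\Theta,\Theta^3\}+h_0\Theta\big]\le C(\delta\oV)^{11/12}+Ch_0\oV^{1/2}\le C\gamma^2\oV .
\end{equation}

\begin{lemma}[Cavity expansion]\label{expand}
Let $g=\eps_a$, or $g=\eps_a\eps_b-q$ with $a\ne b$. Let $w$ be a cavity variable, and suppose that $g$ and $w$ involve only the first four replicas. Then
\begin{equation*}
\E[gw]=t\ssum_{e\ne f}\Big(\E_0[g\eps_e]\,\E[w\eta_{ef}^f]+\frac12\E_0[g\eps_e\eps_f]\,\E[w\zeta_{ef}]\Big)+\mathrm O(\gamma^2\oV).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\widehat u$ denote $u$ clipped to $[-1,1]$. By \eqref{size}, replacing $w$ by $\widehat w$ on the left costs $\mathrm O(\delta\oV)$. By independence, $\E_0[g\widehat w]=0$. Now integrate the derivative in Lemma~\ref{interp} and insert \eqref{Kprime}. Clipping $\eta$ and $\zeta$ and dropping the $\mathrm O(h_0)$ term costs $C\sup_\theta\E_\theta[\Theta\one_{\Theta>1}+h_0\Theta]$. By \eqref{sizetheta},
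\begin{equation*}
\E[gw]=t\int_0^1\ssum_{e\ne f}\E_\theta\Big[g\,\widehat w\,\big(\eps_e\widehat\eta_{ef}^{\,f}+\theta\eps_e\eps_f\widehat\zeta_{ef}\big)\Big]\de\theta+\mathrm O(\gamma^2\oV).
\end{equation*}

Consider any function of six replicas that is bounded by $C\min\{1,\Theta^2\}$. By Lemma~\ref{interp}, \eqref{Kprime} and \eqref{sizetheta}, its expectation under $\E_\theta$ varies by $\mathrm O(\gamma^2\oV)$ over $\theta\in[0,1]$. We may therefore replace $\E_\theta$ by $\E_0$ in each term above. The expectation then factorizes between the $\eps_a$ and the cavity variables. In the factor containing the cavity variables, the same argument lets us return from $\E_0$ to $\E$. Removing the clipping costs $C\E[\Theta^2\one_{\Theta>1}]\le C\delta\oV$. Integrating over $\theta$ gives the result.
\end{proof}

\subsection{The cavity equations}

We treat off-diagonal and diagonal entries separately. For $a\ne b$ and $e\ne f$, define
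\begin{gather*}
(\bA,\bA')_\circ:=\E[\be_k^\T\bA\bm P\bA'^\T\be_k],\qquad Q(a,b):=(\bD_{ab},\bD_{12})_\circ,\\
Q_1(a,b):=\E[(\bD_{ab})_{kk}(\bD_{12})_{kk}],\qquad\Gamma_{ab,ef}:=\E_0[(\eps_a\eps_b-q)\eps_e\eps_f].
\end{gather*}
By column symmetry, $V=Q(1,2)+Q_1(1,2)$.

\begin{proposition}[Cavity equations]\label{cav}
Let $a,b\le4$ be distinct, and let $\bA$ be $\bD_{12}$ or $\bB$. Set $s_{ab}(\bD_{12}):=\frac{M-1}Nq_{a1}q_{2b}$ and $s_{ab}(\bB):=0$. Then
\begin{align}
(\bD_{ab},\bA)_\circ&=s_{ab}(\bA)+t\ssum_{e\ne f}q_{ae}\Big(q_{fb}(\bD_{ef},\bA)_\circ+\one_{f\ne b}\,\tau(\bD_{ef}\bD_{fb}\bA^\T)\Big)+\mathrm O(\gamma^2\oV),\label{off}\\
Q_1(a,b)&=\frac{\Gamma_{ab,12}}N+\frac t2\ssum_{e\ne f}\Gamma_{ab,ef}\,Q_1(e,f)+\mathrm O(\gamma^2\oV).\label{diag}
\end{align}
\end{proposition}

\begin{proof}
Let $w:=\be_k^\T\bA^-\bxi_b$. By row symmetry,
\begin{align}
(\bD_{ab},\bA)_\circ&=\E[\eps_a\be_k^\T\bA\bxi_b]=\E[\eps_a\be_k^\T(\bA-\bA^-)\bxi_b]+\E[\eps_aw],\label{start1}\\
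Q_1(a,b)&=\frac1N\E[(\eps_a\eps_b-q)\eps_1\eps_2]+\E[(\eps_a\eps_b-q)\zeta_{12}].\label{start2}
\end{align}

\textit{Step 1: The first terms.} By Lemma~\ref{interp} and \eqref{sizetheta}, a function of four replicas that is bounded by a constant has the same expectation under $\E$ and $\E_0$, up to $\mathrm O(\delta)$. So the first term of \eqref{start2} is $\Gamma_{ab,12}/N+\mathrm O(\alpha\delta)$.

For $\bA=\bD_{12}$, the first term on the right of \eqref{start1} is $\frac1N\sum_{l\ne k}\E[\eps_a\eps_1\xi_{2,l}\xi_{b,l}]$, by \eqref{diff}. Passing to $\E_0$, factorizing, and passing back shows that each summand equals
\[
q_{a1}\E(\bR_{2b})_{ll}+\mathrm O(\delta)=q_{a1}q_{2b}+\mathrm O(\delta).
\]
The term is thus $s_{ab}(\bD_{12})+\mathrm O(\alpha\delta)$.

For $\bA=\bB$, write
\[
\bB-\bB^-=(\bD_{12}-\bD_{12}^-)\bD_{21}\bD_{12}+\bD_{12}^-(\bD_{21}\bD_{12}-\bD_{21}^-\bD_{12}^-).
\]
The second summand contributes $\mathrm O(\alpha\delta)$, because $|\be_k^\T\bD_{12}^-|\le C\delta$. The first contributes at most $C\frac{\sqrt M}N\E|\bD_{12}\bxi_b|$. This is also $\mathrm O(\alpha\delta)$, because row symmetry gives
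\[
\E|\bD_{12}\bxi_b|^2=\frac1N\E\lVert\bD_{12}\bm P\bX_b^\T\rVert_\F^2\le CM\delta^2 .
\]

\textit{Step 2: The second terms.} Apply Lemma~\ref{expand} to them. In each resulting product of two cavity variables, use \eqref{restore}, at a cost $\mathrm O(\alpha\oV^{1/2})=\mathrm O(\gamma^2\oV)$, and then average over $i$.

The product $\E[\zeta_{12}\zeta_{ef}]$ becomes $Q_1(e,f)$. The mixed products $\E[w\zeta_{ef}]$ and $\E[\zeta_{12}\eta_{ef}^f]$ contain a single row $\bX_{c,i}$, whose average over $i$ has norm at most $\delta$. They are therefore $\mathrm O(\delta\E\varrho^2)=\mathrm O(\delta V)$. This proves \eqref{diag}.

The remaining product $\E[w\eta_{ef}^f]$ becomes
\[
\E[\be_k^\T\bD_{ef}\bm P\bR_{fb}\bm P\bA^\T\be_k]=q_{fb}(\bD_{ef},\bA)_\circ+\E[\be_k^\T\bD_{ef}\bm P\bD_{fb}\bm P\bA^\T\be_k].
\]
If $f=b$, the last term is $\mathrm O(\delta V)$ by \eqref{good}. If $f\ne b$, we can delete both projections at a cost $\mathrm O(\delta V)$, since the $k$th row and column of $\bD_{fb}$ have norm at most $\delta$. Column symmetry then turns the term into $\tau(\bD_{ef}\bD_{fb}\bA^\T)$. This proves \eqref{off}.
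\end{proof}

\subsection{Removing the cubic term}

For $\bA=\bD_{12}$, equation \eqref{off} contains traces of three overlap matrices. The bounds \eqref{good} only show that these are $\mathrm O(V)$, because a large matrix with short rows can still have singular values of order one. We improve on this with the equation for $\bA=\bB$. Write $\lVert\bA\rVert_p:=\tau((\bA^\T\bA)^{p/2})^{1/p}$. These norms satisfy H\"older's inequality.

\begin{lemma}[Fourth-moment bound]\label{fourth}
We have $\lVert\bD_{12}\rVert_4^4\le C\gamma^2\oV$. Consequently, $\tau(\bD_{ef}\bD_{fb}\bD_{12}^\T)=\mathrm O(\gamma\oV)$ whenever $e\ne f$ and $f\ne b$.
\end{lemma}

\begin{proof}
Let $u:=\lVert\bD_{12}\rVert_4$. Let $\langle\bX\rangle$ be the posterior mean, and let
\[
\bT:=\frac1N\langle\bX\rangle^\T\langle\bX\rangle-qI_M
\]
be the conditional expectation of $\bD_{12}$ given the data. This matrix is symmetric and satisfies $\bT\succeq-qI_M$. Also $\lVert\bT\rVert_4\le u$ by Jensen's inequality, and $\lVert\bT\rVert_\op\le4$ w.o.p. Put $d:=\lVert\bD_{12}-\bT\rVert_4$. We omit negligible terms.

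\textit{Step 1: The thermal part.} Let $\Phi(\bA):=\bA\bA^\T\bA$. For square matrices $\bU$ and $\bW$,
\begin{align*}
&\Tr\big(\Phi(\bU+\bW)-\Phi(\bU-\bW)\big)^\T(2\bW)\\
&\qquad=4\big[\lVert\bW\bU^\T\rVert_\F^2+\lVert\bU^\T\bW\rVert_\F^2+\Tr(\bU^\T\bW)^2+\Tr(\bW^\T\bW)^2\big]\ge4\Tr(\bW^\T\bW)^2 .
\end{align*}
Apply this with $\bU+\bW=\bD_{12}$ and $\bU-\bW=\bD_{13}$. Exchangeability, Lemma~\ref{thermal} and the Cauchy--Schwarz inequality give
\[
\lVert\bD_{12}-\bD_{13}\rVert_4^4\le8\,\tau\big(\Phi(\bD_{12})^\T(\bD_{12}-\bD_{13})\big)\le8\gamma\lVert\bD_{12}\rVert_3^3\le8\gamma V^{1/2}u^2 .
\]
By transposition, the same bound holds for $\bD_{13}-\bD_{43}$. By conditional Jensen, $d\le\lVert\bD_{12}-\bD_{43}\rVert_4$. Therefore
\begin{equation}\label{d4}
d^4\le C\gamma V^{1/2}u^2 .
\end{equation}

\textit{Step 2: The posterior mean.} Use \eqref{off} with $(a,b)=(1,2)$ and $\bA=\bB$. Since $|\bB_{kk}|\le3\varrho^2$, we have $(\bD_{ef},\bB)_\circ=\tau(\bD_{ef}\bB^\T)+\mathrm O(\delta V)$. Every term of the equation is now the trace of a product of four or five matrices $\bD_{e'f'}$ with $e'\ne f'$. Replace these factors by $\bT$ one at a time. By H\"older's inequality, each replacement costs $\mathrm O(du^3)$; in a product of five, one factor is bounded in operator norm.

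To evaluate the starred sums, note that $\sum_{e\le\ell}q_{ae}=m+\ell q$, which equals $1$ at $\ell=1$. Hence
\[
\ssum_{e\ne f}q_{1e}q_{f2}=1-(2mq+q^2)=m^2,\qquad\ssum_{e\ne f}q_{1e}\one_{f\ne2}=-(1-q)=-m .
\]
We arrive at
\[
\tau(\bT^4)=tm^2\,\tau(\bT^4)-tm\,\tau(\bT^5)+\mathrm O(\gamma^2\oV+du^3).
\]
The bound $\bT\succeq-qI_M$ implies $-\tau(\bT^5)\le q\,\tau(\bT^4)$. As $m^2+mq=m$, we obtain
\[
(1-tm)\,\tau(\bT^4)\le C(\gamma^2\oV+du^3).
\]

\textit{Step 3: Conclusion.} By Lemma~\ref{reg}, $1-tm\ge1-\lambda m>0$. Moreover $u^4\le\tau(\bT^4)+Cdu^3$. Young's inequality and \eqref{d4} now give
\[
u^4\le C(\gamma^2\oV+d^4)\le C\gamma^2\oV+C\gamma V^{1/2}u^2,
\]
and hence $u^4\le C\gamma^2\oV$. The traces in the statement have modulus at most $u^2V^{1/2}\le C\gamma\oV$.
\end{proof}

\subsection{Solving the linear systems}

\begin{proof}[\textbf{Proof of Theorem~\ref{var}}]
The functions $Q$ and $Q_1$ are defined on ordered pairs of distinct labels. They are invariant under relabelings that fix $1$ and $2$. Such functions form a seven-dimensional space with basis
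\[
\iota:=\one_{(a,b)=(1,2)},\quad\iota':=\one_{(a,b)=(2,1)},\quad\one_{a=c},\quad\one_{b=c}\quad(c=1,2),\quad1 .
\]
Put $\chi:=\one_{a=1}+\one_{b=2}$ and $\chi':=\one_{a=2}+\one_{b=1}$.

\textit{Off-diagonal entries.} Define
\[
(\cL J)(a,b):=\ssum_{e\ne f}q_{ae}J(e,f)q_{fb}.
\]
By \eqref{off} and Lemma~\ref{fourth}, $(I-t\cL)Q=\frac{M-1}N\cL\iota+\mathrm O(\gamma\oV)$. Using $\sum_{e\le\ell}q_{ae}=m+\ell q$ again, we find
\begin{gather*}
\cL\iota=m^2\iota+mq\chi+q^2,\qquad\cL\iota'=m^2\iota'+mq\chi'+q^2,\qquad\cL1=m^2,\\
\cL\one_{a=c}=m^2\one_{a=c}-mq\one_{b=c}+mq,\qquad\cL\one_{b=c}=m^2\one_{b=c}-mq\one_{a=c}+mq .
\end{gather*}
So $\cL$ is block triangular, with eigenvalues $m^2$, $m$ and $m(m-q)$. All are at most $m<1/\lambda$, and $(I-t\cL)^{-1}$ is therefore bounded on $[0,\lambda]$. Set
\[
A_0:=\frac1{1-tm^2},\qquad A_1:=\frac1{1-tm},\qquad A_2:=\frac1{1-tm(m-q)}.
\]
Applying $I-t\cL$ verifies that
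\[
(I-t\cL)^{-1}\iota=A_0\iota+\frac{A_1-A_0}2(\chi-\chi')+\frac{A_0-A_2}2(\chi+\chi')+t(1-m^2)A_0^2-2(A_0-A_2).
\]
At $(1,2)$ this equals $A_1+A_2-A_0+t(1-m^2)A_0^2=1+t\sigma(t)$. Since $t(I-t\cL)^{-1}\cL=(I-t\cL)^{-1}-I$, the value of $(I-t\cL)^{-1}\cL\iota$ at $(1,2)$ is $\sigma(t)$; at $t=0$ this follows by continuity. Hence
\begin{equation}\label{Qoff}
Q(1,2)=\frac{M-1}N\sigma(t)+\mathrm O(\gamma\oV).
\end{equation}

\textit{Diagonal entries.} This is the rank-one system of \cite{EKJ}. Conditioning on the scalar observation gives
\[
\Gamma_{ab,ef}=\nu+\beta\,|\{a,b\}\cap\{e,f\}|+\mu\one_{\{a,b\}=\{e,f\}}.
\]
The function $Q_1$ lies in the subspace of symmetric functions, which is spanned by $\bar\iota:=\iota+\iota'$, by $\chi_c:=\one_{a=c}+\one_{b=c}$ for $c=1,2$, and by $1$. On this subspace define
\[
(\cL_1J)(a,b):=\frac12\ssum_{e\ne f}\Gamma_{ab,ef}J(e,f).
\]
Equation \eqref{diag} reads $(I-t\cL_1)Q_1=\frac1N\cL_1\bar\iota+\mathrm O(\gamma^2\oV)$, and
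\[
\cL_1\bar\iota=\mu\bar\iota+\beta(\chi_1+\chi_2)+\nu,\qquad\cL_1\chi_c=(\mu-\beta)\chi_c+2\beta,\qquad\cL_11=\mu .
\]
The eigenvalues are at most $\mu<1/\lambda$. With $B_0:=(1-t\mu)^{-1}$ and $B_1:=(1-t(\mu-\beta))^{-1}$,
\[
(I-t\cL_1)^{-1}\bar\iota=B_0\bar\iota+(B_0-B_1)(\chi_1+\chi_2)+t(\nu+4\beta)B_0^2-4(B_0-B_1).
\]
At $(1,2)$ this equals $1+t\sigma_1(t)$. As before, $Q_1(1,2)=\sigma_1(t)/N+\mathrm O(\gamma^2\oV)$.

Adding this to \eqref{Qoff} gives
\[
V=\frac{(M-1)\sigma(t)+\sigma_1(t)}N+\mathrm O\big(\gamma(V+\alpha)\big).
\]
As $\gamma$ is small, this implies $V\le C\alpha$. The error term is therefore $\mathrm O(\gamma\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Inequality \eqref{first} has already been proved, and the claims about $q$, $m$ and $\mu$ are part of Lemma~\ref{reg}. Apply the sum rule \eqref{sumrule} at $(\lambda,h_0)$ with $p=q$, and insert Theorem~\ref{var}:
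\[
F(\lambda,h_0)=\psi(\lambda q+h_0)-\frac{\lambda q^2}4+\frac{(M-1)\kappa+\kappa_1}N+\mathrm O(\gamma\alpha).
\]
We have $\psi(\lambda q+h_0)=\psi(\lambda q)+qh_0/2+\mathrm O(h_0^2)$, and $h_0^2\le\gamma\alpha$. Subtracting the identity of Proposition~\ref{cost} cancels the term $qh_0/2$ and leaves
\[
F_{N,M}(\lambda)=\phi(\lambda)+\frac{(M-1)\kappa+\kappa_1}N+\frac{\ln|G_M|}{NM}+\mathrm O(\gamma\alpha).
\]
Since $\gamma\alpha=(M/N)^{21/20}$, this is \eqref{second}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
By the Nishimori identity, the error in the first part equals $1+\mathrm O(\alpha)-4F_{N,M}'(\lambda)$, where the $\mathrm O(\alpha)$ term does not depend on $\lambda$. The error is non-increasing in $\lambda$, so $F_{N,M}$ is convex. By \eqref{first}, $F_{N,M}'$ then converges to $\phi'=q^2/4$ wherever $\phi$ is differentiable.

The limits in the other two parts follow from \eqref{second}, because $\ln|G_M|\le M\ln(2M)$ and $NM\alpha^{21/20}=(M^{41}/N)^{1/20}$. Finally, Theorem~\ref{var} with $1\ll M\ll N$ shows that $\sigma\ge0$ on $[0,\lambda]$. Since $\sigma(0)=1$, we get $\kappa>0$.
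\end{proof}

\appendix
\section{Proofs of the two elementary lemmas}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{reg}}]
Let $u:=1/(4\lambda)$, and define $g(u'):=\sup_{s\ge0}\{\psi(s)-u's^2\}=\phi(1/(4u'))$. By \ref{H3}, there are $b\in\R$ and $K>0$ such that $g(u+x)\le g(u)-bx+Kx^2$ for all small $|x|$. For $s\in[0,L]$, it follows that
\[
\psi(s)-us^2\le g(u+x)+xs^2\le\phi(\lambda)+x(s^2-b)+Kx^2 .
\]
After enlarging $K$, we may take $x=-(s^2-b)/(2K)$. This gives
\[
\psi(s)-us^2\le\phi(\lambda)-\frac{(s^2-b)^2}{4K}.
\]
All maximizers $s=\lambda q$ lie in $[0,\lambda]$. So the maximizer is unique, and $b=(\lambda q)^2$. The second derivative of $\psi(s)-us^2$ at that point is $(\mu-1/\lambda)/2$.

If $q>0$, then $(s^2-b)^2\ge(\lambda q)^2(s-\lambda q)^2$. This gives \eqref{quad}, and hence $\lambda\mu<1$. By \eqref{strict}, $(1+\lambda q)(1-q)<1$, which rearranges to $\lambda m<1$.

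If $q=0$, then $m=\mu=1$ and $\phi(\lambda)=0$. Since $\psi'(0)=0$, maximality at $s=0$ forces $\lambda\le1$, and \ref{H3} excludes equality. The second derivative at the maximizer is thus negative. Together with uniqueness, this gives \eqref{quad}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{rows}}]
For a fixed unit vector $\bu$, the variables $y_i:=(\bX\bu)_i$ are i.i.d., centered, of unit variance, and sub-Gaussian uniformly in $M$. The variables
\[
y_i^2-1,\qquad y_i,\qquad y_i^2\min\{1,\gamma^4|y_i|\}
\]
are thus uniformly sub-exponential, with means $0$, $0$ and $\mathrm O(\gamma^4)$. By Bernstein's inequality, each of their averages over $i$ deviates from its mean by more than $\gamma^4/4$ with probability at most $2\exp(-cN\gamma^8)=2\exp(-cM\alpha^{-3/5})$. This remains negligible after a union bound over an $\alpha$-net of the sphere with at most $(3/\alpha)^M$ points.

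The supremum over the sphere of the modulus of a linear or quadratic form is at most twice its maximum over such a net. This gives the first two bounds. The derivative of $y\mapsto y^2\min\{1,\gamma^4|y|\}$ has modulus at most $3|y|$. When the first bound holds, the third average is therefore $C$-Lipschitz in $\bu$, and its bound extends from the net to the sphere.
\end{proof}

\end{document}
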